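# Periodic step sizes make off-policy linear TD learning converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy temporal-difference (TD) learning with linear function approximation can diverge for every positive step size. The standard remedies change the algorithm, by adding a second set of weights, reweighting the data, or changing the target. We show that the update can be left as it is. Motivated by the advantage of periodic over stationary policies in partially observed problems, we let the step size of each weight follow a periodic schedule that is fixed in advance and may be negative. For every compact set of invertible TD matrices, one such schedule makes expected TD converge globally and geometrically. The result extends to singular matrices under a rank condition, which is necessary even for schedules tuned to the instance. With growing mini-batches, a single piecewise periodic schedule, depending only on the number of features, converges almost surely at rate $\tilde O(T^{-1/2})$ on every instance that has a TD fixed point and satisfies the rank condition. A random rotation of the features removes that condition. Finally, we show that the period must in general be exponential in the number of features.

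## 1 Introduction

The combination of bootstrapping, function approximation and off-policy data is known as the deadly triad [SB18]. It causes divergence even in linear policy evaluation [Bai95, TV97]. The expected TD update is $\theta\leftarrow\theta+\alpha(b-A\theta)$. On-policy, the symmetric part of $A$ is positive semidefinite. Off-policy, $A$ can be any real matrix.

**Known remedies.** Gradient TD methods [Sut+09] find the TD fixed point with the help of auxiliary weights and a second kind of update. Emphatic TD [SMW16], regularized target networks [ZYW21] and chained value functions [SSH22] also modify the algorithm. This leaves a basic question, which to our knowledge has been open: ***can step sizes alone, chosen without knowledge of the problem, make off-policy TD converge to its fixed point?***

**Limitation of stationary step sizes.** Suppose that TD is trained on one transition, with zero reward, from a state with feature $1$ to a state with feature $c$. Take discount factor $\gamma=0.9$, so that $A=1-0.9c$. If $c=2$, every positive constant step size diverges. If $c=0$, every negative one does. No constant step size handles both instances.

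Now alternate the step sizes $+\eta$ and $-\eta$. Two updates multiply the error by $1-\eta^2A^2$, so for $0<\eta\le1$ both instances converge.

**The main idea.** Sinha, Geist and Mahajan [SGM24] observed that a periodic policy can outperform every stationary policy with the same agent state. A clock is therefore a resource distinct from memory. We apply their idea to the learning rule, keeping its state equal to the weight vector and making it periodic.

The cancellation in the example also underlies the negative step sizes of Shugart and Altschuler [SA25] for convex-concave problems. Their schedules need a known split into minimizing and maximizing variables, and a TD matrix has no such structure. Our construction has two parts. Cycling through all sign patterns of the step sizes shrinks *volume*, although it may stretch some directions. Further steps, also independent of $A$, then spread this loss of volume over all directions.

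Our contributions are the following.

1. We prove that one periodic schedule makes expected TD converge on any compact set of invertible matrices, and we determine exactly which singular matrices can also be handled.
2. We obtain one schedule for each number of features that converges almost surely from Markovian data, at the parametric rate up to logarithms.
3. We show that time variation, negative entries, dependence on the coordinate and unbounded batch sizes are all needed, and we prove an exponential lower bound on the period.

## 2 Periodic step-size TD (PSTD)

### 2.1 Model for off-policy evaluation

An *instance* consists of a discount factor $\gamma\in(0,1)$ and an irreducible Markov chain $\{W_j\}_{j\ge1}$ on a finite set, with stationary distribution $\zeta$. The sample $W_j$ determines current and next feature vectors $\phi_j,\phi'_j\in\mathbb R^n$, a reward $r_j$, and an importance ratio $\rho_j\ge0$.

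This covers a single trajectory of a behavior policy, where $W_j$ is the $j$-th transition. It also covers sampling from a fixed replay buffer. The chain may be periodic, and the features may be linearly dependent. Define
$$
A=\mathbb E_\zeta\big[\rho\,\phi(\phi-\gamma\phi')^\top\big],\qquad b=\mathbb E_\zeta[\rho\,r\,\phi],\qquad \Theta^\star=\{\theta:A\theta=b\}.
$$

**Assumption 1.** The set $\Theta^\star$ of TD fixed points is nonempty.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 PSTD: TD with a schedule of diagonal step sizes

Update $t$ uses the next $N_t$ samples and a diagonal matrix $D_t$ of step sizes:
$$
\theta_{t+1}=\theta_t+\frac{D_t}{N_t}\sum_{j\in\text{batch }t}\rho_j\big[r_j+\gamma\theta_t^\top\phi'_j-\theta_t^\top\phi_j\big]\phi_j. \tag{PSTD}
$$
This is ordinary mini-batch TD(0) with one step size per weight. Its expected version is
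$$
\theta_{t+1}=\theta_t+D_t(b-A\theta_t). \tag{1}
$$

A *schedule* is a finite sequence $\mathsf D=(D_1,\dots,D_L)$ of real diagonal matrices, repeated with period $L$. One period of (1) multiplies the error by
$$
M_{\mathsf D}(A)=(I-D_LA)\cdots(I-D_1A).
$$
Let $P=P(A)$ be the orthogonal projector onto the row space of $A$. For $\theta^\star\in\Theta^\star$, the distance from $\theta$ to $\Theta^\star$ is $|P(\theta-\theta^\star)|$. Since $AP=A$, the projected error evolves according to
$$
\bar M_{\mathsf D}(A):=PM_{\mathsf D}(A)=(P-PD_LA)\cdots(P-PD_1A).
$$

### 2.3 Establishing the convergence of PSTD

Draw an edge $i\to k$ whenever $A_{ik}\ne0$. The *components* of $A$ are the strongly connected components $S$ of this graph. We call $A$ **admissible** if
$$
\operatorname{rank}A=\sum_S\operatorname{rank}A_{SS}.
$$
A suitable ordering of the components makes $A$ block triangular, so the left side is always at least the right side. Every invertible matrix is admissible. So is every matrix with a single component, whatever its rank.

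**Theorem 1.** Let $\mathcal K$ be a compact set of admissible $n\times n$ matrices whose nonzero singular values are bounded away from zero. For every $\eta>0$, there is a schedule $\mathsf D$ with entries in $[-\eta,\eta]$ such that
$$
\|\bar M_{\mathsf D}(A)\|\le\tfrac12\qquad\text{for all }A\in\mathcal K.
$$
Thus, under Assumption 1, each period of (1) at least halves the distance to $\Theta^\star$, from every initial point.

The proof is in App. B. It places no condition on the location of the eigenvalues. For example, $\mathcal K$ may consist of all matrices with singular values in $[1/\kappa,1]$.

The next result removes the need to know $\mathcal K$ and allows sampling.

**Theorem 2.** For each $n$, there is a deterministic sequence $\{(D_t,N_t)\}_{t\ge1}$, with $D_t\to0$, that has the following property. For every instance that satisfies Assumption 1 and has admissible $A$, and every $\theta_1$, (PSTD) converges almost surely to some $\theta_\infty\in\Theta^\star$. If $T$ samples have been used to compute $\theta_t$, then
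$$
|\theta_t-\theta_\infty|=O\big(T^{-1/2}\log^5T\big)\quad\text{a.s.}
$$

**Corollary 1.** Suppose that all feature vectors are multiplied by one uniformly random rotation, drawn independently of the data. Then the conclusion of Theorem 2 holds for every instance that satisfies Assumption 1.

Both results are proved in App. C. We note three points.

- The step sizes are piecewise periodic. They follow the schedules of Theorem 1 for a slowly growing sequence of sets $\mathcal K$.
- The limit is a fixed point of the original TD update, with no bias from regularization or reweighting.
- The exponent $1/2$ is optimal, because estimating a mean is a special case. The implied constant depends on the instance, the initial point and the sample path.

### 2.4 Characterizing the limits of step-size schedules

Say that a sequence $\{D_t\}$ *fails on* $A$ if, for some initial point, the distance from (1) to $\Theta^\star$ does not tend to zero. Under Assumption 1, this does not depend on $b$.

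**Theorem 3.** Every real square matrix is the matrix $A$ of some instance. Moreover:

(a) If $A$ is not admissible, every sequence of diagonal step sizes fails on $A$.

(b) For each of the following restrictions, there is an invertible $2\times2$ matrix on which every sequence obeying it fails: the entries are nonnegative; each $D_t$ is a multiple of $I$; $D_t$ is constant in $t$; each $D_t$ has at most one nonzero entry.

(c) Already for $n=1$, no deterministic sequence with bounded batch sizes converges in probability to the TD fixed point on all instances with invertible $A$.

(d) If $\|M_{\mathsf D}(A)\|\le1/2$ for all $A$ with singular values in $[1/\kappa,1]$, where $\kappa>1$, then $L\ge n(\kappa^n-1)$.

The proof is in App. D. Part (a) shows that admissibility is the exact boundary. ***If any diagonal step sizes, even ones tuned with full knowledge of $A$, make expected TD converge on an instance, then the single sequence of Theorem 2 solves that instance from samples.***

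## 3 Numerical examples

The following examples are computed in closed form.

**Baird's counterexample.** We use the version in [SB18, §11.2]. There are seven equally weighted states, the target policy always moves to state 7, and $\gamma=0.99$. The features are $2e_s+e_8$ for $s\le6$ and $e_7+2e_8$ for $s=7$.

The matrix $A$ has rank seven. Its nonzero eigenvalues are $4/7$, with multiplicity five, and the eigenvalues of
$$
\frac17\begin{bmatrix}10-12\gamma&2-5\gamma\\12(1-\gamma)&5(1-\gamma)\end{bmatrix},
$$
which are approximately $-0.239$ and $-0.022$. For the constant step size $1$, the spectral radius of $\bar M_{\mathsf D}$ is about $1.239$. For the schedule $(I,-I)$ it is about $0.9995$, so expected TD converges.

**An example that needs separate step sizes.** Let $A=\begin{bmatrix}0&p\\q&0\end{bmatrix}$. If $pq<0$, no scalar step sizes work, because $\det(I-\alpha A)=1-\alpha^2pq\ge1$. Let $\Sigma=\operatorname{diag}(1,-1)$. The schedule $(\eta I,-\eta I,\eta\Sigma,-\eta\Sigma)$ gives
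$$
M_{\mathsf D}(A)=(1-\eta^4p^2q^2)I.
$$
This contracts for either sign of $pq$ whenever $0<\eta^2|pq|\le1$.

## 4 Related work

**Convergent off-policy methods.** Least-squares TD [BB96] and gradient TD [Sut+09] already compute the TD fixed point, and they are much more practical than our schedules. Our result concerns the semi-gradient update itself. For constant positive step sizes, [WGP25] characterizes its convergence by conditions that include positive semi-stability of $A$. Theorem 1 needs no such condition.

**Diagonal preconditioning.** TDprop [Rom+20] estimates a Jacobi preconditioner for TD. Fisher and Fuller [FF58] showed that a matrix with nonzero leading principal minors can be stabilized by a constant diagonal multiplier. In both cases the multiplier depends on $A$. By Theorem 3(b), some invertible matrices admit no stabilizing constant multiplier.

**Negative step sizes.** The closest work is [SA25], which makes gradient descent-ascent converge on convex-concave problems using only step sizes. Its authors point out that their approach does not extend to general monotone operators, which lack a min-max block structure. For affine operators, Theorem 1 needs neither that structure nor monotonicity, at the price of much longer schedules. Theorem 3(b) parallels their necessity results.

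**Periodic and ensemble control.** Time-varying controllers can remove obstructions to decentralized stabilization [AM81], and periodic controllers can simultaneously stabilize finitely many plants [KPT85]. Admissibility is analogous to the absence of fixed modes in that literature. Our proof uses the Lie saturation method [JK81], and it combines Lie brackets with polynomial approximation as in ensemble control [LK09]. Brackets alone do not suffice here. If $A$ has zero diagonal, every flow $\dot\theta=-D(t)A\theta$ preserves volume.

## 5 Discussion

**Time dependence vs. memory.** Between updates, PSTD retains only the weights and the clock. The clock takes over the job that gradient TD gives to auxiliary weights. The volume contraction is of second or higher order in the step sizes, so the usual ODE approximation does not detect it.

**Length of the period.** We prove existence and give no explicit upper bound on $L$. For the class in Theorem 3(d), with rational $\kappa$, a schedule can be found by enumerating rational candidates and checking each by real quantifier elimination. The lower bound rules out short schedules for that class. Finding useful smaller classes with short schedules remains open.

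**Other iterations.** Theorem 1 applies to every iteration of the form (1), including expected TD($\lambda$) and gradient play in unconstrained quadratic games. It does not give global convergence of linear Q-learning, whose expected update is only piecewise affine.

## A Balanced matrices

Diagonal similarities commute with diagonal step sizes, so we may normalize $A$ by Osborne's balancing [Osb60]. Call $B$ *balanced* if $\sum_kB_{ik}^2=\sum_kB_{ki}^2$ for every $i$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$.

**Lemma 1.**

(a) A balanced matrix is block diagonal along its components.

(b) For every $A$, there is a balanced $A^\flat$ with $\|A^\flat\|_F\le\|A\|_F$ and $\operatorname{rank}A^\flat=\sum_S\operatorname{rank}A_{SS}$, such that $M_{\mathsf D}(A)$ and $M_{\mathsf D}(A^\flat)$ have the same characteristic polynomial for every $\mathsf D$.

(c) Let $B$ and $B'$ be balanced, each with one component. If $B'=\Lambda B\Lambda^{-1}$ for a real diagonal $\Lambda$, then $B'=\Sigma B\Sigma$ for a sign matrix $\Sigma$.

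*Proof.* (a) The numbers $B_{ik}^2$ form a circulation. No flow leaves the set of vertices reachable from $k$, so none enters it. Hence, for every edge $i\to k$, the vertex $i$ is reachable from $k$.

(b) Delete the entries between different components. By block triangularity, this preserves the characteristic polynomials. On each component, minimize
$$
f(x)=\sum_{i,k\in S}A_{ik}^2e^{2(x_i-x_k)}.
$$
Strong connectivity makes the sublevel sets compact modulo constant vectors, so a minimizer $x$ exists. The condition $\nabla f(x)=0$ says that conjugation by $\operatorname{diag}(e^{x_i})$ balances the block. The bound $f(x)\le f(0)$ gives the norm inequality.

(c) Form $f$ from $B$ and put $x_i=\log|\Lambda_{ii}|$. The convex function $s\mapsto f(sx)$ has zero derivative at $0$ and $1$. Its second derivative therefore vanishes on $[0,1]$, which forces $x_i=x_k$ on every edge. So $x$ is constant. ∎

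## B Theorem 1: Convergence with a periodic schedule

Fix $R\ge1$. Let $K=K_R$ be the compact set of balanced matrices with $\|B\|_F\le R$ and all nonzero singular values at least $1/R$. The projector $P(B)$ is continuous on $K$. Most of the work goes into the following statement.

**Proposition 1.** For every $\eta>0$, some schedule with entries in $[-\eta,\eta]$ satisfies $\sup_{B\in K}\|\bar M_{\mathsf D}(B)\|<1$.

We view a schedule as a matrix-valued function of the unknown $B$. Steps 1–5 show that schedules can approximate every volume-preserving flow compatible with the block structure. Step 6 combines such a flow with a schedule that shrinks volume.

We use one classical result on Lie algebras.

**Classification theorem** (Cartan; see [GQS67]). Let $V$ be a finite-dimensional complex vector space with $\dim V\ge2$. Suppose that a complex Lie subalgebra of $\mathfrak{gl}(V)$ acts irreducibly and contains an operator of rank one, and hence is of infinite type. Then it equals $\mathfrak s$ or $\mathfrak s\oplus\mathbb CI$, where $\mathfrak s$ is $\mathfrak{sl}(V)$ or $\mathfrak{sp}(V,\omega)$ for a symplectic form $\omega$.

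### B.1 Step 1: The cone of available directions

For a component $S$ of $B\in K$, let $V_S$ be the row space of $B_{SS}$. A *section* is a continuous map $G:K\to\mathbb R^{n\times n}$ with two properties.

- $G(B)$ is block diagonal along the components of $B$, and $G=PGP$.
- If $S$ is a component of both $B$ and $B'$, and $B'_{SS}=\Sigma B_{SS}\Sigma$ for a sign matrix $\Sigma$, then $G(B')_{SS}=\Sigma G(B)_{SS}\Sigma$.

We regard $G(B)_{SS}$ as an operator on $V_S$. Under pointwise operations and the supremum norm, the sections form a separable Banach algebra $\mathcal A$ with unit $P$. Exponentials and logarithms are taken in this algebra, so $e^G=P+G+G^2/2+\cdots$.

Let $u_i=Pe_i$ and $v_i=B^\top e_i$, and define the sections
$$
X_i=u_iv_i^\top.
$$
Then $v_i^\top u_k=B_{ik}$, and a step with $D=\operatorname{diag}(d_i)$ acts as $P-\sum_id_iX_i$.

If $V_S\ne0$, every row and column of $B_{SS}$ is nonzero. So $\{u_i\}_{i\in S}$ and $\{v_i\}_{i\in S}$ consist of nonzero vectors, and each family spans $V_S$. The product of the $X_j$ along a walk from $i$ to $k$ is a nonzero multiple of $u_iv_k^\top$. Therefore
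$$
\{X_i(B)\}_{i\in S}\text{ generates the associative algebra }\operatorname{End}(V_S). \tag{2}
$$

Let $\mathcal M\subset\mathcal A$ be the closure of the set of functions $\bar M_{\mathsf D}$, over all schedules with entries in $[-\eta,\eta]$. It contains $P$ and is closed under multiplication. Define
$$
\mathcal W=\{G\in\mathcal A:e^{sG}\in\mathcal M\text{ for all }s\ge0\},\qquad\mathcal E=\mathcal W\cap(-\mathcal W).
$$

**Lemma 2.** The set $\mathcal W$ is a closed convex cone, invariant under conjugation by $e^Y$ for $Y\in\mathcal E$. The set $\mathcal E$ is a closed Lie algebra. If $X$ is a linear combination of the $X_i$ with constant coefficients, then $X\in\mathcal E$ and $-X^2\in\mathcal W$.

*Proof.* Closedness follows from continuity of the exponential, and convexity from the Lie–Trotter formula. Invariance holds because $e^{\pm Y}\in\mathcal M$. Thus $\mathcal E$ is a closed subspace, and differentiating $e^{sY}Ge^{-sY}$ gives $[Y,G]\in\mathcal E$ for $Y,G\in\mathcal E$. Finally, as $m\to\infty$,
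$$
(P\pm sX/m)^m\to e^{\pm sX},\qquad\big[(P+\sqrt{s/m}\,X)(P-\sqrt{s/m}\,X)\big]^m\to e^{-sX^2}.
$$
The step sizes in these products eventually lie in $[-\eta,\eta]$. ∎

### B.2 Step 2: Reversible directions from second-order terms

Let $\mathcal Z$ be the set of $Z\in\mathcal E$ such that, for every $B$, the matrix $Z(B)$ has rank at most one and square zero. This set is invariant under conjugation by $e^Y$ for $Y\in\mathcal E$. For $Z\in\mathcal Z$ and $G\in\mathcal A$,
$$
[Z,[Z,G]]=-2ZGZ=-2\operatorname{tr}(ZG)Z,\qquad e^{sZ}Ge^{-sZ}=G+s[Z,G]-s^2ZGZ. \tag{3}
$$

Suppose that $G\in\mathcal W$. Dividing the second identity by $s^2$ and letting $s\to\infty$ gives $-ZGZ\in\mathcal W$. If also $ZGZ\in\mathcal E$, then $G+s[Z,G]\in\mathcal W$ for all real $s$. We may then divide by $|s|$ and let $s\to\pm\infty$. In summary, for $G\in\mathcal W$,
$$
-ZGZ\in\mathcal W,\qquad\text{and}\qquad ZGZ\in\mathcal E\ \Longrightarrow\ [Z,G]\in\mathcal E. \tag{4}
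$$

**Lemma 3.**

(a) For $Y\in\mathcal E$, we have $[X_i,[X_i,Y]]\in\operatorname{span}\mathcal Z$ and $[X_i^2,Y]\in\mathcal E$.

(b) For $Z\in\mathcal Z$ and all $i,k$, we have $[Z,X_iX_k]\in\mathcal E$.

*Proof.* (a) Write $X=X_i$ and $a=B_{ii}$, so that $X^2=aX$. With $\operatorname{ad}Y=[X,Y]$, expansion gives
$$
\operatorname{ad}^2Y=aXY+aYX-2XYX,\qquad\operatorname{ad}^3Y=a^2\operatorname{ad}Y.
$$
Hence $a^{2j}[X,Y]\in\mathcal E$ for all $j\ge0$. Approximating $|a|$ uniformly by even polynomials shows that
$$
Z_\pm:=\operatorname{ad}^2Y\pm|a|\operatorname{ad}Y\in\mathcal E.
$$
At each $B$, each of $Z_\pm$ equals $2XY(aP-X)$ or $2(aP-X)YX$. Since $X(aP-X)=(aP-X)X=0$, we get $Z_\pm\in\mathcal Z$ and $Z_\pm X^2Z_\pm=0$. The identity $Z_++Z_-=2\operatorname{ad}^2Y$ proves the first claim.

Applying (4) with $G=-X^2$ gives $[X^2,Z_\pm]\in\mathcal E$. The sum of these two elements is $2a^3[X,Y]$. Applying $\operatorname{ad}^2$ repeatedly, we obtain $a^j[X,Y]\in\mathcal E$ for $j=0$ and all $j\ge2$. By the Stone–Weierstrass theorem, these powers span a dense subspace of $C[-R,R]$. Thus $[X^2,Y]=a[X,Y]\in\mathcal E$.

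(b) By (a) and (3), $ZX_i^2Z$ and $ZX_k^2Z$ lie in $\mathcal E$. By (4), both elements $Z(X_i\pm X_k)^2Z$ lie in $\mathcal W$. Their sum lies in $\mathcal E$, so each of them does. Using (4) again gives $[Z,(X_i+X_k)^2]\in\mathcal E$. The claim follows from (a) and
$$
2X_iX_k=(X_i+X_k)^2-X_i^2-X_k^2+[X_i,X_k].\qquad∎
$$

### B.3 Step 3: Multiplying by functions of the unknown matrix

Write $\langle G,Z\rangle=\operatorname{tr}(G^\top Z)$. This is a continuous real function on $K$.

**Lemma 4.** If $Z\in\mathcal Z$ and $G\in\mathcal A$, then $\langle G,Z\rangle Z\in\mathcal E$.

*Proof.* Let $\Gamma$ be the group generated by the sections $e^{sX_i}$. Let $\mathcal F$ consist of all sections $g^{-1}X_ig$ and $g^{-1}X_iX_kg$ with $g\in\Gamma$. Lemmas 2 and 3 give $[\mathcal Z,\mathcal F]\subset\mathcal E$.

If $f\in C(K)$ and $fZ\in\mathcal E$, then $fZ\in\mathcal Z$. Hence, for $F\in\mathcal F$,
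$$
-2f\operatorname{tr}(ZF)Z=[Z,[fZ,F]]\in\mathcal E.
$$
So $fZ\in\mathcal E$ for every $f$ in the closed unital algebra generated by the functions $\operatorname{tr}(ZF)$. By the Stone–Weierstrass theorem, it suffices to show that $\langle G,Z\rangle$ agrees at any two points $B,B'$ where all these functions agree.

This is clear if $Z$ vanishes at both points. Otherwise, say $Z(B)=xy^\top\ne0$. This matrix is block diagonal, so $x,y\in V_S$ for a single component $S$. For $g\in\Gamma$, evaluated at $B$, put
$$
\alpha_i=y^\top g^{-1}u_i,\qquad\beta_i=v_i^\top gx.
$$
Then
$$
\operatorname{tr}(Zg^{-1}X_ig)=\alpha_i\beta_i,\qquad\operatorname{tr}(Zg^{-1}X_iX_kg)=\alpha_iB_{ik}\beta_k, \tag{5}
$$
and $\alpha_i=\beta_i=0$ for $i\notin S$.

By (2), the values of $\Gamma$ span $\operatorname{End}(V_S)$. So each $\alpha_i$ and each $\beta_i$ with $i\in S$ is nonzero for some word $g=e^{s_1X_{i_1}}\cdots e^{s_mX_{i_m}}$. Concatenate the index sequences of these finitely many words. All the $\alpha_i,\beta_i$ with $i\in S$ become nonzero analytic functions of the parameters of one word. We can therefore choose $g$ so that none of them vanishes.

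The first identity in (5) now shows that $Z(B')$ is nonzero and is supported on a component $S'\supseteq S$ of $B'$. By symmetry, $S'=S$. Define $\alpha'_i,\beta'_i$ at $B'$ using the same $g$, and put $\lambda_i=\alpha_i/\alpha'_i=\beta'_i/\beta_i$. The second identity gives $B'_{ik}=\lambda_iB_{ik}\lambda_k^{-1}$ on $S$.

By Lemma 1(c), the two blocks are conjugate by a sign matrix. Since $G$ and $Z$ are sections, $\langle G,Z\rangle$ agrees at $B$ and $B'$. ∎

### B.4 Step 4: Spanning at a fixed matrix

**Lemma 5.** For every $B\in K$, the matrices $Z(B)$, $Z\in\mathcal Z$, span $\bigoplus_S\mathfrak{sl}(V_S)$.

*Proof.* Each $Z(B)$ is traceless and is supported on one block. It therefore suffices to consider one component $S$ with $\dim V_S\ge2$. Let $\mathfrak e$ and $\mathfrak z$ be the complex spans of the values of $\mathcal E$ and $\mathcal Z$ on this block. The conjugation invariance of $\mathcal Z$ makes $\mathfrak z$ an ideal of $\mathfrak e$.

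By (2), $\mathfrak e$ acts irreducibly on the complexification of $V_S$. It contains the rank-one operators $X_i$, $i\in S$. So it equals $\mathfrak s$ or $\mathfrak s\oplus\mathbb CI$, as in the classification theorem. The algebra $\mathfrak s$ is simple, acts irreducibly, and has a nondegenerate trace form.

We first show that $\mathfrak z\ne0$. Otherwise, Lemma 3(a) gives $[X_i,[X_i,Y]]=0$, and hence $B_{ii}^2[X_i,Y]=0$, for all $i\in S$ and $Y\in\mathfrak s$. Since $X_i$ is not scalar, Schur's lemma forces $B_{ii}=0$. Then $X_i$ is traceless, so $X_i\in\mathfrak s$. Also, $0=[X_i,[X_i,Y]]=-2\operatorname{tr}(X_iY)X_i$ for all $Y\in\mathfrak s$, which contradicts nondegeneracy. Thus $\mathfrak z$ is a nonzero ideal of $\mathfrak s$, and $\mathfrak z=\mathfrak s$.

Since $\mathfrak{sp}_2=\mathfrak{sl}_2$, it remains to exclude $\mathfrak s=\mathfrak{sp}(\omega)$ with $\dim V_S\ge4$. In that case, write $X_i=cI+Y$ with $Y\in\mathfrak s$. The spectrum of $Y$ is symmetric about zero and contains $-c$ with multiplicity at least $\dim V_S-1$. Hence $c=0$. So $X_i\in\mathfrak s$ and $B_{ii}=0$ for all $i\in S$.

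Choose an edge $i\to k$ in $S$ and let
$$
F=X_iX_k+X_kX_i=B_{ik}u_iv_k^\top+B_{ki}u_kv_i^\top.
$$
Because $v_i^\top u_i=0\ne v_i^\top u_k$, the vectors $u_i,u_k$ are independent. So $F$ has rank one or two and is not scalar.

The operator $F$ is $\omega$-self-adjoint, and therefore so is $[Z,F]$ for every $Z\in\mathfrak z=\mathfrak s$. By Lemma 3(b), $[Z,F]$ is also a traceless element of $\mathfrak e$, so it is $\omega$-skew-adjoint. It must vanish. Thus $F$ commutes with $\mathfrak s$, contradicting Schur's lemma.

Hence $\mathfrak z=\mathfrak{sl}$, and the real statement follows by comparing dimensions. ∎

### B.5 Step 5: Uniform approximation

Let $\mathcal A_0$ be the space of sections whose blocks all have trace zero.

**Lemma 6.** $\mathcal A_0\subset\mathcal E$.

*Proof.* Choose a sequence $\{Z_j\}_{j\ge1}$ dense in $\{Z\in\mathcal Z:\sup_K\|Z\|_F\le1\}$, and define
$$
\mathcal TG=\sum_{j\ge1}2^{-j}\langle G,Z_j\rangle Z_j.
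$$
By Lemma 4, $\mathcal T$ maps $\mathcal A$ into $\mathcal E$. At each $B$, it acts on matrices as a symmetric operator with eigenvalues in $[0,1]$. By Lemma 5, its range there is $\bigoplus_S\mathfrak{sl}(V_S)$.

For $G\in\mathcal A_0$, let $G_m=(\mathrm{id}-\mathcal T)^mG$. Then $G-G_m\in\mathcal E$. The continuous functions $\|G_m(B)\|_F$ decrease pointwise to zero, and Dini's theorem makes the convergence uniform. Since $\mathcal E$ is closed, $G\in\mathcal E$. ∎

### B.6 Step 6: From shrinking volume to shrinking norm

For $\sigma\in\{\pm1\}^n$, let $D_\sigma=\varepsilon\operatorname{diag}(\sigma)$. In any fixed order, form
$$
M_0=\prod_\sigma(P-PD_\sigma B).
$$
Choose $0<\varepsilon<\min(\eta,1/R)$ so small that $\|M_0-P\|\le1/2$ on $K$. Then $M_0\in\mathcal M$, and $H=\log M_0$ is a section. The matrix $(I-D_\sigma B)_{SS}$ has positive determinant and acts as the identity on $\ker B_{SS}$. Hence
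$$
\operatorname{tr}H_{SS}=\sum_\sigma\log\det(I-D_\sigma B)_{SS}.
$$

We divide this trace among the coordinates using the Shapley value. For $U\subset\{1,\dots,n\}$, let $E_U$ be the coordinate projector and put
$$
h(U)=\sum_\sigma\log\det(I-D_\sigma E_UB).
$$
Let $\nu_i(B)$ be the average of $h(U\cup\{i\})-h(U)$ over all orderings of the coordinates, where $U$ is the set of predecessors of $i$.

The determinants factor over components. So $\nu_i$ is continuous, depends only on the block containing $i$, and is invariant under sign conjugation. It vanishes if column $i$ of $B$ is zero, that is, if $u_i=0$. Telescoping gives
$$
\sum_{i\in S}\nu_i=\operatorname{tr}H_{SS}. \tag{6}
$$

**Lemma 7.** If $u_i\ne0$, then $\nu_i<0$.

*Proof.* For $i\notin U$, write the determinant for $U\cup\{i\}$ as $p+\sigma_iq$. Here $p>0$ is the determinant for $U$, and neither $p$ nor $q$ depends on $\sigma_i$. Pairing the two values of $\sigma_i$ gives
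$$
h(U\cup\{i\})-h(U)=\tfrac12\sum_\sigma\log(1-q^2/p^2)\le0.
$$
It suffices to show that $q\ne0$ for some $\sigma$ when $U$ contains all the other coordinates. A multi-affine polynomial that vanishes on all sign vectors is zero. So it suffices to show that $\det(I-DB)$ depends on $d_i$, where $D=\operatorname{diag}(d_1,\dots,d_n)$. Near $D=0$,
$$
-\partial_{d_i}\log\det(I-DB)=\sum_{m\ge0}[B(DB)^m]_{ii}.
$$

Since $u_i\ne0$, Lemma 1(a) shows that $i$ lies on a cycle. Let $i\to i_1\to\cdots\to i_m\to i$ be a shortest such cycle, with $m=0$ for a loop. Then $i_j$ is at distance $j$ from $i$, so this is the only order in which a cycle can visit exactly these vertices. The coefficient of $d_{i_1}\cdots d_{i_m}$ in the series is therefore the product of the entries along this cycle, which is nonzero. ∎

*Proof of Proposition 1.* Define
$$
C=\sum_{i:\,u_i\ne0}\nu_i\frac{u_iu_i^\top}{|u_i|^2}.
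$$
This is continuous, because $\nu_i$ vanishes wherever $u_i$ does, and it is a section. By Lemma 7, $C(B)$ is symmetric and negative definite on the range of $P(B)$. Compactness gives $\sup_K\|e^C\|<1$.

The path $g(s)=e^{sC}e^{-sH}$ satisfies $g(0)=P$ and
$$
g'(s)=\big(C-e^{sC}He^{-sC}\big)g(s).
$$
By (6), the coefficient lies in $\mathcal A_0$, and hence in $\mathcal E$. Approximating it by piecewise constant coefficients expresses $g(1)$ as a limit of products of exponentials of elements of $\mathcal E$. Thus $g(1)\in\mathcal M$, and $e^C=g(1)M_0\in\mathcal M$. Any schedule that approximates $e^C$ closely enough proves the proposition. ∎

### B.7 Putting everything together

The matrix $M_{\mathsf D}(A)$ is the identity on $\ker A$. Its eigenvalues are therefore $n-\operatorname{rank}A$ copies of $1$, together with the eigenvalues of $\bar M_{\mathsf D}(A)$ on the row space. Comparing with $A^\flat$ by Lemma 1(b) gives two facts.

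- **(F1)** If $A$ is not admissible, then $\bar M_{\mathsf D}(A)$ has eigenvalue $1$ for every $\mathsf D$.
- **(F2)** If $A$ is admissible, then $\bar M_{\mathsf D}(A)$ and $\bar M_{\mathsf D}(A^\flat)$ have the same spectral radius. Since $A^\flat$ lies in some $K_R$, Proposition 1 makes this radius less than one for some $\mathsf D$.

Let $\mathcal K$ be as in Theorem 1. On $\mathcal K$, the rank is locally constant and $P$ is continuous.

We claim that one set $K_R$ contains $A^\flat$ for all $A\in\mathcal K$. The Frobenius norms are bounded. So if the claim fails, there are $A_j\to A$ in $\mathcal K$, all of the same rank $r$, with $A_j^\flat\to B$ and $\operatorname{rank}B<r$. By continuity, $M_{\mathsf D}(A)$ and $M_{\mathsf D}(B)$ have the same characteristic polynomial. Thus $1$ is an eigenvalue of $M_{\mathsf D}(A)$ with multiplicity greater than $n-r$, for every $\mathsf D$. This contradicts (F2).

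Proposition 1 and (F2) now give one schedule for which $\bar M_{\mathsf D}(A)$ has spectral radius less than one throughout $\mathcal K$. Each point of $\mathcal K$ has a neighborhood on which some power of $\bar M_{\mathsf D}$ has norm less than $1/2$. Take a finite subcover and a common multiple of the exponents. Repeating $\mathsf D$ that many times proves Theorem 1. ∎

## C Theorem 2: Convergence from samples

The plan is to enlarge the class of matrices so slowly that the amplification of noise within a period stays polylogarithmic in the batch size.

### C.1 Step 1: The sequence

By (F1) and (F2), $A$ is admissible exactly when some $\bar M_{\mathsf D}(A)$ has spectral radius less than one. So the admissible matrices of rank $r$ form an open subset of the manifold of rank-$r$ matrices, and they are an increasing union of compact sets.

Taking finite unions over $r$ gives sets $\mathcal K_1\subset\mathcal K_2\subset\cdots$ that satisfy the hypotheses of Theorem 1 and exhaust the admissible matrices. We may assume that $\|A\|\le m$ on $\mathcal K_m$. Let $\mathsf D^m$, of length $L_m$, be the schedule for $\mathcal K_m$ with $\eta=1/m$.

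Let $m(k)$ be the largest $m\le k$ with $3^{L_m}\le k$, or $1$ if there is none. Then $m(k)$ increases to infinity. In *round* $k$, run one period of $\mathsf D^{m(k)}$, with batch size $2^k$ for each update.

Fix an admissible instance. For all large $k$, we have $A\in\mathcal K_{m(k)}$ and $3^{L_{m(k)}}\le k$. In such a round, $\|D_t\|\le1$, $\|D_tA\|\le1$, and there are at most $\log k$ updates.

### C.2 Step 2: The noise

Fix $\theta^\star\in\Theta^\star$ and let $y_t=\theta_t-\theta^\star$. Then
$$
y_{t+1}=(I-D_tA)y_t+D_t(E_ty_t+f_t),
$$
where $E_t=A-\hat A_t$, $f_t=\hat b_t-\hat A_t\theta^\star$, and hats denote batch averages. The entries of $E_t$ and $f_t$ are batch averages of functions of $W_j$ with stationary mean zero.

For a finite irreducible chain, the Poisson equation writes each such batch sum as a martingale with bounded increments plus a bounded term. Thus $\mathbb E\|E_t\|^2+\mathbb E|f_t|^2=O(1/N_t)$.

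By Chebyshev's inequality, the probability that some $\|E_t\|$ or $|f_t|$ in round $k$ exceeds $\varepsilon_k:=k2^{-k/2}$ is $O(k^{-2}\log k)$. By the Borel–Cantelli lemma, almost surely this happens in only finitely many rounds. Fix such a sample path and take $k$ large.

### C.3 Step 3: The recursion over rounds

Let $y$ be the error at the start of round $k$, and put $p_k=|Py|$ and $q_k=1+|y|$. Let $\bar y_j$ be the result of $j$ noiseless updates from $y$ in this round. Expanding the product gives
$$
|\bar y_j|\le2^j|y|,\qquad|\bar y_j-y|\le(2^j-1)p_k\le kp_k.
$$
The distance $\delta_j$ between the noisy and noiseless iterates satisfies $\delta_0=0$ and $\delta_{j+1}\le3\delta_j+2^j\varepsilon_kq_k$. Therefore
$$
\delta_j\le j3^{j-1}\varepsilon_kq_k\le\tau_kq_k,\qquad\text{where }\tau_k:=k^32^{-k/2}.
$$
Together with Theorem 1, this yields
$$
p_{k+1}\le\tfrac12p_k+\tau_kq_k,\qquad q_{k+1}\le q_k+kp_k+\tau_kq_k.
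$$

For $k\ge2$, the quantity $\Lambda_k=q_k+4kp_k$ thus satisfies $\Lambda_{k+1}\le(1+(4k+5)\tau_k)\Lambda_k$. Since $\sum_kk\tau_k<\infty$, the sequence $q_k$ is bounded. As $1/2<2^{-1/2}$, the first recursion gives $p_k=O(\tau_k)$.

Every iterate in round $k$ is then within $O(k\tau_k)$ of the start of that round. So $\theta_t$ converges, with error $O(k^42^{-k/2})$ in round $k$. The limit lies in $\Theta^\star$ because $p_k\to0$. After any update in round $k$, we have $2^k\le T=O(k2^k)$, which gives the stated rate. ∎

### C.4 Proof of Corollary 1

A rotation $Q$ replaces $(A,b)$ by $(QAQ^\top,Qb)$ and preserves Assumption 1. If $A$ is a multiple of $I$, it is already admissible.

Otherwise, each off-diagonal entry of $QAQ^\top$ is a nonzero analytic function on the connected group $SO(n)$. Indeed, if one vanished identically, every nonzero vector would be an eigenvector of $A$. So almost surely all these entries are nonzero. The rotated matrix then has one component and is admissible. ∎

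## D Theorem 3: Limits of step-size schedules

**Every matrix occurs.** We realize a given $A$ on a single off-policy trajectory with zero rewards. The states are $s_1,\dots,s_n,s'_1,\dots,s'_n,o$, and an action selects the next state. The target policy follows $s_i\to s'_i\to o\to o$. The behavior policy selects each $s_i$ with probability $p=1/(3n)$, each $s'_i$ with probability $p\tau$, and $o$ otherwise, where $0<\tau\le1$.

Give $s_i$ the feature $e_i/\sqrt p$, give $s'_i$ the feature $V^\top e_i/\sqrt p$, and give $o$ the zero feature. The TD matrix is
$$
I-\gamma V+\tau V^\top V.
$$
At $\tau=0$, this equals $A$ when $V=(I-A)/\gamma$. The implicit function theorem provides a solution $V$ for small $\tau>0$.

**(a)** By (F1), every partial product $\bar M_{(D_1,\dots,D_t)}(A)$ has norm at least one. These products do not tend to zero, so for some initial error the projected error does not tend to zero.

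**(b)** For nonnegative step sizes, take $A=-I$. For the other restrictions, take $A=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Then $\det(I-DA)=1+d_1d_2$, which is at least one if $d_1=d_2$ or $d_1d_2=0$. Also, $\operatorname{tr}(I-DA)=2$, so a constant $D$ gives spectral radius at least one.

**(c)** Suppose that $N_t\le N$ for all $t$. For $a\in\{1,-1\}$, consider the replay instance with $\rho=\phi=1$, $\phi'=(1-a)/\gamma$, and independent uniform rewards in $\{\pm1\}$. Then $A=a$ and $\Theta^\star=\{0\}$.

Start from $\theta_1=1$, and let $m_t^\pm=\mathbb E\theta_t^2$ in the two instances. We have
$$
m_{t+1}^\pm=(1\mp D_t)^2m_t^\pm+D_t^2/N_t.
$$
By the Cauchy–Schwarz inequality, $g_t=\sqrt{m_t^+m_t^-}$ satisfies
$$
g_{t+1}\ge|1-D_t^2|\,g_t+D_t^2/N\ge\min(g_t,1/N).
$$
So in one of the two instances, $\mathbb E\theta_t^2\ge1/N$ for infinitely many $t$.

The iterate is a constant plus a weighted sum of independent signs, so $\mathbb E\theta_t^4\le3(\mathbb E\theta_t^2)^2$. At those times, the Paley–Zygmund inequality gives $\mathbb P(\theta_t^2\ge1/(2N))\ge1/12$.

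**(d)** Let $C_\pm$ be the $n\times n$ cyclic shift matrix with one of its nonzero entries replaced by $\pm1$. For $s\in[1/\kappa,1]$, all singular values of $sC_\pm$ equal $s$.

Every closed walk goes around the cycle a whole number of times. Hence $\frac1n\operatorname{tr}M_{\mathsf D}(sC_\pm)$ is a single polynomial in $z=\pm s^n$, with degree at most $L/n$ and constant term $1$. Write its even part as $q(z^2)$. Then $q$ has degree $d\le L/(2n)$, $q(0)=1$, and $|q|\le1/2$ on $[\kappa^{-2n},1]$.

The extremal property of Chebyshev polynomials gives
$$
2\le\cosh\Big(d\log\frac{\kappa^n+1}{\kappa^n-1}\Big)\le\cosh\Big(\frac{2d}{\kappa^n-1}\Big).
$$
Since $\cosh1<2$, we get $2d\ge\kappa^n-1$. Therefore $L\ge n(\kappa^n-1)$. ∎
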